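# Limits of Model-Free Distributed Kriging: A Logarithmic Barrier and a Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kriging fits a spatial model on $k$ subsets of $m$ locations and merges the subset posteriors by a rule that does not inspect the model. We determine how accurate such a rule can be if its interval for the surface at a point must have prior-averaged coverage $1-\alpha\ge0.9$ under every model. Accuracy is the median length under a Matérn model with a nugget, known parameters, smoothness $\nu$, and $n$ regularly spread locations in dimension $d$. The rules receive exact subset posteriors.

For a balanced partition, no rule is shorter in order than $(m\log k)^{-\nu/(2\nu+d)}$, so the sample size $mk$ is replaced by $m\log k$. Overlapping subsets of a common size, chosen without reference to the responses, cannot improve on $(m\log k)^{-1/2}$. Even the raw data and the posteriors of all subsets of size at most $m$ cannot improve on
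$$N^{-1/2}+\{m^2\log(e+N/m^2)\}^{-1/2},\qquad N\asymp n^{2\nu/(2\nu+d)}.$$
These lower bounds hold for all $\nu>0$. For $0<\nu<1$, the first and the last are attained up to constants, and the last needs only two subset fits. In that range, full-data accuracy is possible if and only if $m\gtrsim\sqrt N$.

## 1 Introduction

Bayesian kriging is expensive for large samples, and a natural remedy is to replace one large fit by many small ones. The distributed kriging (DISK) method of Guhaniyogi, Li, Savitsky and Srivastava (2017) divides the locations into possibly overlapping subsets, raises each subset likelihood to a power, and averages the quantiles of the resulting posteriors. Its main attraction is generality. The combination step is the same for every spatial model and makes no assumption about dependence between subsets. The accompanying theory, however, treats errors that are independent given the surface.

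We ask how far this theory can be extended toward the generality of the method. A credible interval from the full data posterior covers its target with the nominal probability under the joint law of the surface and the data, whatever that law is. We require a combination rule to keep this property. We then ask how short its interval can be when the model being fitted is an ordinary Matérn Gaussian process (GP) with a nugget.

The answer depends on how the subsets are chosen. Consider a regular design and smoothness $0<\nu<1$, and let $N$ be the number of locations that effectively inform the prediction. The full data interval then has length of order $N^{-1/2}$.

1. With a balanced partition, $k$ machines are worth only $\log k$ machines. No choice of powers, weights or barycenters changes this.
2. With overlapping subsets of a common size $m$, drawn without looking at the responses, full-data accuracy requires $\exp(cN/m)$ fits.
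3. If the choice may depend on the responses, two fits of size about $\sqrt N$ give full-data accuracy. No number of fits of smaller order in size can do so.

The third result has two parts. The positive part selects one subset with unusually high responses and one with unusually low responses, and reads the interval from the tails of their posteriors. The negative part constructs a model in which, with probability at least one half, the data are biased and yet every subset of size at most $m$ has exactly the Matérn posterior. None of this contradicts the risk bounds for DISK, which concern a particular error model.

### 1.1 Model-free rules and existing methods for combining subset inferences

Limits of distributed nonparametric inference have been studied for specific averaging schemes (Shang and Cheng, 2017; Szabó and van Zanten, 2019) and under communication constraints (Zhu and Lafferty, 2018). Optimal rates for distributed GP regression are given by Hadji, Hesselink and Szabó (2022) and by Szabó, Hadji and van der Vaart (2023). These papers assume independent errors. Nested kriging (Rullière et al., 2018) handles dependence by computing covariances between subsets, which requires access to the model. Our lower bounds place no limit on communication or computation. They limit only the size and choice of the subsets on which the model is fitted.

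A second literature combines a given list of dependent inferences. It includes covariance intersection (Reinhardt et al., 2015), worst-case standard errors (Cocci and Plagborg-Møller, 2021), averaging of e-values (Vovk and Wang, 2021), and fusion under arbitrary dependence (Cella, 2026). Our problem also lets the rule choose its subsets. Posteriors of nested and overlapping subsets then carry information about the dependence, and a lower bound must respect the consistency conditions among all of them.

The closest lower bound we know is that of Luo and Gao (2024). They show that an unknown amount of Huber contamination forces intervals for a normal mean to have length of order $(\log n)^{-1/2}$. Our first two lower bounds use a truncation of likelihood ratios similar to theirs. We are not aware of an earlier bound covering adaptively chosen, nested subsets, or of the square law.

We borrow three other ideas. Likelihood ratios give finite-sample confidence sets, as in Wasserman, Ramdas and Balakrishnan (2020). A randomized, data-dependent selection can be paid for by a density ratio, as in Blanchard and Fleuret (2007). Additive secret sharing can reveal information to a prescribed family of subsets and to no others (Ito, Saito and Nishizeki, 1989).

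Section 2 defines the problem. Section 3 gives a three-step rule and the optimal lengths. Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Bayesian inference from subset posteriors

Fix locations $s_1,\dots,s_n$ and $s^*$ in $\mathcal D=[0,1]^d$. The unknown surface $w$ is a continuous function on $\mathcal D$, the responses are $y\in\mathbb R^n$, and the target is $\theta=w(s^*)$. A *model* is any joint distribution $P$ of $(w,y)$. Write $\Pi$ for its prior on $w$. A *fit* on $S\subseteq\{1,\dots,n\}$ returns the posterior $\Pi_S$ of $w$ given $y_S$.

A *rule* is a measurable, possibly randomized procedure that sees the locations, all of $y$, and $\Pi$. It requests some fits and returns an interval $\mathcal I$. It has no other access to $P$. Since $\Pi$ and $\Pi_S$ determine the subset likelihood up to a constant factor, a rule can also form the powered posteriors used by DISK.

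Fix $0<\alpha\le1/10$. A rule is *valid* if
$$P(\theta\in\mathcal I)\ge1-\alpha\qquad\text{for every model }P,$$
where the probability includes the rule's own randomization. The full data credible interval is valid. So is the ordinary credible interval from any one fixed subset.

We measure length under the *reference model* $P_0$,
$$y_i=w(s_i)+\epsilon_i,\qquad \epsilon_i\overset{\text{iid}}{\sim}N(0,1),\qquad w\sim\mathrm{GP}(0,K),\tag{1}$$
with errors independent of $w$. This is the model of Guhaniyogi et al. (2017, Section 3.4), scaled to have unit nugget. The *length* of a rule is $\inf\{x:P_0(|\mathcal I|\le x)\ge1/2\}$. Rules may be tuned to $P_0$, but they must remain valid for every model.

Let $B(r)=\{i:\|s_i-s^*\|\le r\}$. For integers $m\ge1$ and $k\ge3$, put
$$r_n=n^{-1/(2\nu+d)},\qquad N=|B(r_n)|,\qquad r_*=(m\log k)^{-1/(2\nu+d)}.$$
We use the following assumptions, in which $A\ge1$ is a constant.

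- **A.1** (Covariance) $K$ is a Matérn covariance with variance $\sigma^2$, inverse range $\phi$ and smoothness $\nu>0$.
- **A.2** (Regular design) $A^{-1}nr^d\le|B(r)|\le Anr^d$ for $r_n\le r\le1$.
- **A.3** (Balanced partition) The locations are split into blocks $\mathcal S_1,\dots,\mathcal S_k$ of size $m$, with $A^{-1}mr_*^d\le|\mathcal S_j\cap B(r_*)|\le Amr_*^d$ for every $j$.

Under A.2, $N\asymp n^{2\nu/(2\nu+d)}=r_n^{-2\nu}$. For independent locations with a density bounded above and below, Chernoff's bound shows that A.2 holds with probability tending to one. The same is true of A.3 for a random partition when $m/(\log k)^{1+d/\nu}\to\infty$. Constants below depend only on $(\alpha,A,d,\nu,\sigma^2,\phi)$.

We study the infimum of the length over valid rules in three classes.

- $\mathcal L_{\rm part}$: any number of fits is allowed, but each must lie within one block.
- $\mathcal L_{\rm over}(m,k)$: there are $k$ fits, on subsets of size exactly $m$ drawn independently of $(w,y)$. The subsets may overlap and may depend on the locations.
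- $\mathcal L_{\rm all}(m)$: any number of fits of size at most $m$ is allowed. They may be chosen using $y$ and the earlier fits.

DISK with equal subset sizes is a rule of the first type if the subsets are disjoint, and of the second type if they overlap.

## 3 Distributed kriging with model-free coverage

### 3.1 First step: selection of spatial locations

Fix a tuning constant $t>0$. When $m\le N$, fix disjoint strata $B_1,\dots,B_m\subseteq B(r_n)$, each with $J=\lfloor N/m\rfloor$ locations. We use three selection schemes.

**(P) Partition.** Take $S_j=\mathcal S_j\cap B(r_*)$ for $j=1,\dots,k$.

**(O) Overlap.** Draw $S_1,\dots,S_k$ independently. Each takes one location uniformly from every stratum.

**(T) Tilt.** Draw two subsets, $S^+$ and $S^-$. Independently in each stratum, $S^\pm$ takes location $i$ with probability proportional to $e^{\pm ty_i}$. Record the weights
$$W_\pm=\frac{J^{-m}}{\Pr(S^\pm\mid y)}=\exp\Big(\mp t\sum_{i\in S^\pm}y_i\Big)\prod_{l=1}^m\Big(\frac1J\sum_{i\in B_l}e^{\pm ty_i}\Big).\tag{2}$$

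### 3.2 Second step: likelihood ratios from subset posterior distributions

Fit the model on each selected subset $S$. Only the marginal distribution of $\theta$ is needed. If its prior and posterior have positive continuous densities $\pi$ and $\pi_S$, set
$$G_{S,t}(\vartheta)=\frac{\pi_S(\vartheta+t)/\pi(\vartheta+t)}{\pi_S(\vartheta)/\pi(\vartheta)},\qquad\vartheta\in\mathbb R.$$
Otherwise set $G_{S,t}\equiv0$. The same formula defines $G_{S,-t}$.

### 3.3 Third step: combination of the subset fits

Define
$$\mathcal E_\pm(\vartheta)=\frac1k\sum_{j=1}^kG_{S_j,\pm t}(\vartheta)\ \text{ in (P) and (O)},\qquad \mathcal E_\pm(\vartheta)=W_\pm G_{S^\pm,\pm t}(\vartheta)\ \text{ in (T)}.$$
The reported interval is
$$\mathcal I=\text{convex hull of }\{\vartheta:\ \mathcal E_+(\vartheta)\le2/\alpha,\ \mathcal E_-(\vartheta)\le2/\alpha\}.\tag{3}$$

**Proposition 3.1.** *For every $t>0$, the rule (3) is valid under each of the three schemes.*

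To see why tilting helps, suppose that the surface equals $\theta$ throughout the strata and that the subset likelihood is that of a normal mean. The selected responses cancel between $W_+$ and $G_{S^+,t}$, leaving
$$\mathcal E_+(\vartheta)=e^{mt(\theta-\vartheta)}\prod_{l=1}^m\Big(\frac1J\sum_{i\in B_l}e^{t\epsilon_i-t^2/2}\Big).$$
For fixed $t$, the product is close to one when $m^2\ll N$. The statistic therefore detects changes in $\vartheta$ of order $1/m$, although the subset posterior has standard deviation of order $m^{-1/2}$.

### 3.4 Optimal lengths and the choice of $m$ and $k$

We begin with partitions.

**Theorem 3.1.** *If A.1 and A.3 hold and $k\ge3$, then*
$$\mathcal L_{\rm part}\ge c\,(m\log k)^{-\nu/(2\nu+d)}.$$
*If also $\nu<1$, scheme (P) with a suitable $t$ attains this order.*

The bound exceeds $n^{-\nu/(2\nu+d)}$ by a factor of order $(k/\log k)^{\nu/(2\nu+d)}$. It does not rely on the model knowing the partition. Suppose that the partition is random, satisfies A.3 with probability at least $0.99$, and whole blocks are fitted. The same lower bound then holds even if coverage is required only on average over the partition.

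Overlap allows the fits to be concentrated near $s^*$, but additional fits still help only logarithmically.

**Theorem 3.2.** *If A.1 holds and $k\ge3$, then*
$$\mathcal L_{\rm over}(m,k)\ge c\,(m\log k)^{-1/2}.$$
*If also A.2 holds, $\nu<1$ and $\log k\le\min(m,N/m)$, scheme (O) with a suitable $t$ attains this order.*

Our main result removes all restrictions on the number and choice of the subsets.

**Theorem 3.3.** *If A.1 and A.2 hold, then for every $m\ge1$,*
$$\mathcal L_{\rm all}(m)\ge c\left[\frac1{\sqrt N}+\frac1{m\sqrt{\log(e+N/m^2)}}\right].$$
*If also $\nu<1$, this order is attained by scheme (T) with a suitable $t$, using two fits of size $\min(m,\lfloor\sqrt N\rfloor)$.*

For $\nu<1$, the average of $y$ over $B(r_n)$ has mean squared error $O(1/N)$, which bounds the full posterior variance. Together with Theorem 3.3 for $m=n$, this shows that the full data interval has length of order $N^{-1/2}$. The theorems thus give the following thresholds.

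**Corollary 3.1.** *Assume A.1 and A.2 with $0<\nu<1$, and let $n\to\infty$. A valid rule can have length of the same order as the full data credible interval:*

1. *using fits within a partition satisfying A.3, if and only if $k$ stays bounded;*
2. *using $k\ge3$ response-independent subsets of size $m$, only if $\log k\gtrsim N/m$;*
3. *using arbitrary subsets of size at most $m$, if and only if $m\gtrsim\sqrt N$.*

The experiments of Guhaniyogi et al. (2017) use the exponential covariance in the plane. There $\nu=1/2$, $d=2$ and $N\asymp n^{1/3}$, and the thresholds are as follows.

| Choice of subsets | Order of $m$ needed for full-data accuracy |
|---|---|
| Balanced partition (block size) | $n$ |
| One subset near $s^*$, ordinary credible interval | $n^{1/3}$ |
| Polynomially many response-independent subsets of a common size | $n^{1/3}/\log n$ |
| Any number of subsets, chosen in any way | $n^{1/6}$, and two fits suffice |

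### 3.5 Models that subset posteriors cannot detect

Each lower bound mixes two regimes under the reference prior. In the first, the responses near $s^*$ carry a small bias. This regime alone would distort the subset likelihoods. In the second, the responses follow $P_0$, but some subsets are *marked* by an exact arithmetic relation among the digits of their responses. A fit on such a subset sees the relation, while a fit on an unmarked subset sees nothing.

The marking probabilities are chosen to cancel the distortion exactly on unmarked subsets. Every superset of a marked subset also sees the mark, so the probabilities must be monotone under inclusion. We can arrange this for all subsets of size at most $m$ when each observation changes the likelihood ratio by a factor $1+O(1/m)$. This is the source of the rate $1/m$.

## 4 Discussion

A combination rule that is valid for every model gains very little from dividing the data. The rate $n^{-\nu/(2\nu+d)}$ therefore cannot be obtained from a partition into a growing number of blocks without some restriction on the model, such as independence of the errors. If the subsets may be selected using the responses, the effective size of a fit can be squared, up to the logarithm in Theorem 3.3. No other scheme does better.

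The results have several limitations. The models in the lower bounds are artificial, and restricted classes of models may permit shorter intervals. The upper bounds control length only under the reference model. They also require exact density ratios, which scheme (T) evaluates far in the tails, where ordinary Markov chain output is unreliable. We have not proved matching upper bounds for $\nu\ge1$. Nor have we determined what a moderate number of response-independent but nested subsets can achieve.

---

# Supplementary Material

We write $p_0(y_S\mid w)$ for the reference likelihood and $\epsilon_i=y_i-w(s_i)$. The reproducing kernel Hilbert space of $K$ is $\mathbb H$. The constant $C$ may change from line to line.

## S1 Proof of the lower bounds in Section 3.4

### S1.1 Technical lemmas

Let $\mathcal T$ denote a collection of nonempty subsets of $\{1,\dots,n\}$, called the marked sets. A subset $S$ is *clean* if it contains no marked set.

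Let $M$ be a law of $(w,y,\mathcal T)$ under which $w\sim\mathrm{GP}(0,K)$. Assume that, given $w$, the pair $(y,\mathcal T)$ has a jointly measurable density $f_{\mathcal T}(y\mid w)$ that is continuous in $y$. Call $S$ *masked* if, for a constant $\lambda_S>0$,
$$\sum_{\mathcal T:\ S\text{ clean}}\int f_{\mathcal T}(y\mid w)\,dy_{-S}=\lambda_S\,p_0(y_S\mid w)\qquad\text{for all }w,\ y_S.\tag{4}$$

**Lemma S.1.** *There are laws $M^\kappa$ of $(w,y,\mathcal T)$, indexed by a uniformly distributed key $\kappa$, with the following properties.*

1. *Each has $w\sim\mathrm{GP}(0,K)$, and $\int M^\kappa d\kappa=M$.*
2. *For every $\kappa$ and every masked $S$, the $M^\kappa$-posterior of $w$ given $y_S$ equals the reference posterior, almost surely on the event that $S$ is clean.*

*Proof.* Consider the half-open dyadic cubes $D\subset\mathbb R^n$ of side $2^{-\ell}$, $\ell\ge0$. Put
$$c_{\mathcal T,D}(w)=\inf_Df_{\mathcal T}(\cdot\mid w)-\inf_{D'}f_{\mathcal T}(\cdot\mid w)\ge0,$$
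where $D'$ is the parent of $D$ and the second term is zero if $\ell=0$. These coefficients are measurable in $w$, because the infima may be taken over rational points. By continuity and telescoping, $f_{\mathcal T}=\sum_Dc_{\mathcal T,D}1_D$. Hence $M$ draws $w$, then draws $(\mathcal T,D)$ with probability $c_{\mathcal T,D}(w)\operatorname{vol}(D)$, and then draws $y$ uniformly from $D$. We change only the last step.

Any two atomless Borel probability measures on standard Borel spaces are Borel isomorphic (Kechris, 1995, Theorem 17.41). So there is a measure-preserving Borel bijection
$$g=(g_T)_T:[0,1)\to[0,1)^{2^n-1},$$
whose coordinates are indexed by the nonempty subsets $T$. Let $\kappa=(\kappa_T)_T$ lie in the same cube.

Given $\mathcal T$, draw independent uniform variables $V_{i,T}$ on $[0,1)$, with one exception. For each marked $T$, replace $V_{\min T,T}$ by the value that makes
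$$\sum_{i\in T}V_{i,T}\equiv\kappa_T\pmod1.\tag{5}$$
If $x$ is the lower corner of $D$, set $y_i=x_i+2^{-\ell}g^{-1}\{(V_{i,T})_T\}$. This defines $M^\kappa$. For a uniform key, all the $V_{i,T}$ are independent and uniform, which proves (1).

Now fix $\kappa$. Let $Z_S$ be the set of $y_S$ such that
$$\sum_{i\in T}g_T\{\operatorname{frac}(2^\ell y_i)\}\equiv\kappa_T\pmod 1$$
for some $\ell\ge0$ and some nonempty $T\subseteq S$. This set is Lebesgue null and does not depend on $w$. If $S$ is not clean, then $y_S\in Z_S$.

If $S$ is clean, it omits at least one variable from each relation (5). The variables $(V_{i,T})_{i\in S,T}$ are then independent and uniform, so $y_S$ is uniform on the projection of $D$. In particular, $y_S\notin Z_S$ almost surely.

It follows that the conditional law of $y_S$ given $w$, restricted to the complement of $Z_S$, has the density on the left of (4). For masked $S$, the constant $\lambda_S$ cancels in Bayes' formula. This proves (2). ∎

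For $h\in\mathbb H$, let $Q_h$ be the law of $(w,y)$ when $w\sim\mathrm{GP}(0,K)$ and, given $w$, the $y_i$ are independent $N\{w(s_i)+h(s_i),1\}$. The *reference run* of a rule is the run in which every request is answered by the reference posterior. Denote its output by $\mathcal I_0$.

**Lemma S.2.** *Let $\|h\|_{\mathbb H}\le1/10$ and $\delta=h(s^*)>0$. Let $M=pM_1+(1-p)M_2$ be as above, with $p\ge1/3$. Suppose that every subset a valid rule may request is masked. Define*

- *$\eta_1$, the total variation distance between $Q_h$ and the law of $(w,y)$ under $M_1$;*
- *$\eta_2$, the $M_1$-probability that the reference run requests a subset that is not clean.*

*If $\eta_1+\eta_2<1/20$, the rule has length at least $\delta$.*

*Proof.* Let $H$ be the event that all requests of the reference run are clean. Apply the rule to the model given by the $(w,y)$-marginal of $M^\kappa$. By Lemma S.1 and induction over the requests, its actual run agrees with the reference run almost surely on $H$. Validity gives $M^\kappa(\theta\notin\mathcal I_0,H)\le\alpha$. Averaging over $\kappa$,
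$$\alpha\ge M(\theta\notin\mathcal I_0,H)\ge p\{Q_h(\theta\notin\mathcal I_0)-\eta_1-\eta_2\}.$$

By the Cameron–Martin formula and Pinsker's inequality, the law of $(w+h,y)$ under $Q_h$ is within $\|h\|_{\mathbb H}/2$ of $P_0$ in total variation. Therefore
$$P_0(\theta-\delta\notin\mathcal I_0)\le\alpha/p+\eta_1+\eta_2+1/20<2/5.$$
Also $P_0(\theta\notin\mathcal I_0)\le1/10$. With probability greater than $1/2$, the interval contains both $\theta$ and $\theta-\delta$. ∎

We use the following bias functions. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. For $0<r\le1$, put
$$h(s)=c_0r^\nu\chi\{(s-s^*)/r\},\qquad\delta=c_0r^\nu,\qquad h_i=h(s_i).\tag{6}$$
The Matérn spectral density is proportional to $(\phi^2+\|\omega\|^2)^{-\nu-d/2}$. A change of variables therefore gives
$$\|h\|_{\mathbb H}^2\le Cc_0^2\int(1+\|\omega\|^2)^{\nu+d/2}|\hat\chi(\omega)|^2d\omega,$$
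uniformly in $r\le1$. We take $c_0\le1$ small enough that $\|h\|_{\mathbb H}\le1/10$ and $Ac_0^2\le10^{-3}$. One further restriction on $c_0$ appears in Section S1.3.

### S1.2 Lower bounds in Theorems 3.1 and 3.2

Let $\mathcal F$ be the set of blocks for Theorem 3.1, and the set of all $m$-subsets for Theorem 3.2. For $S\in\mathcal F$, put
$$v_S=\sum_{i\in S}h_i^2,\qquad L_S=\exp\Big(\sum_{i\in S}h_i\epsilon_i-v_S/2\Big).$$
Thus $p_0(y_S\mid w)L_S$ is the conditional density of $y_S$ under $Q_h$.

Define $M=\frac13M_1+\frac23M_2$ as follows.

- Under $M_1$, $(w,y)\sim Q_h$, and each $S\in\mathcal F$ is flagged with probability $1-\min(1,2/L_S)$.
- Under $M_2$, $(w,y)\sim P_0$, and each $S\in\mathcal F$ is flagged with probability $\min(L_S,2)/2$.

The flags are conditionally independent given $(w,y)$. For Theorem 3.2, the marked sets are the flagged sets. For Theorem 3.1, they are all the singletons in the flagged blocks. The resulting densities are continuous in $y$.

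In both cases, $S\in\mathcal F$ is clean exactly when it is not flagged. The left side of (4) is
$$p_0(y_S\mid w)\Big[\tfrac13\min(L_S,2)+\tfrac23\big\{1-\tfrac12\min(L_S,2)\big\}\Big]=\tfrac23\,p_0(y_S\mid w).$$
So every member of $\mathcal F$ is masked. In the partition case, a nonempty subset of a block is clean exactly when the block is clean. Integrating out the other responses shows that this subset is masked too.

We have $\eta_1=0$. Under $M_1$, a flag on $S$ requires $L_S>2$, and $\log L_S\sim N(v_S/2,v_S)$. If $v_S\le1/(48\log k)$, then $\log2-v_S/2\ge1/2$, and hence
$$Q_h(L_S>2)\le e^{-1/(8v_S)}\le k^{-6}.\tag{7}$$

For Theorem 3.1, take $r=r_*$ in (6). By A.3, every block has
$$v_S\le Ac_0^2mr_*^{2\nu+d}=Ac_0^2/\log k.$$
A union bound over the blocks gives $\eta_2\le k^{-5}<1/100$. Lemma S.2 gives the lower bound $c_0r_*^\nu$.

For Theorem 3.2, take $r^\nu=(m\log k)^{-1/2}$. Every $m$-subset has $v_S\le m\delta^2=c_0^2/\log k$. The $k$ requested subsets are independent of the data and the flags, so (7) again gives $\eta_2<1/100$. Lemma S.2 gives the lower bound $c_0(m\log k)^{-1/2}$.

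For the statement about random partitions after Theorem 3.1, use the construction for Theorem 3.2 with $r=r_*$. This construction does not depend on the partition. Now $\eta_2\le1/100+\Pr(\text{A.3 fails})<1/20$, and Lemma S.2 applies. ∎

### S1.3 Lower bound in Theorem 3.3

**The term $N^{-1/2}$.** Take $r=r_n$, $p=1$, and let $M$ be $P_0$ with no marks. Every subset is masked and $\eta_2=0$. By Pinsker's inequality and A.2,
$$\eta_1\le\tfrac12\Big(\sum_ih_i^2\Big)^{1/2}\le\tfrac12\sqrt A\,c_0<1/20.$$
Lemma S.2 gives length at least $c_0r_n^\nu\ge cN^{-1/2}$.

**The second term.** Put $R=N/m^2$ and take $r^\nu=\{m^2\log(e+R)\}^{-1/2}$. If $r<r_n$, the bound just proved suffices. Assume therefore that $r\ge r_n$, and set
$$a=1+\{2(2\nu+d)\log(r/r_n)\}^{1/2}.$$
By A.2, $(r/r_n)^{2\nu}\le AR$. Hence $a\le C\sqrt{\log(e+R)}$, with $C$ independent of $c_0$. Decreasing $c_0$, we may assume that
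$$2\delta a\le1/(4m).\tag{8}$$

*The biased regime.* Let $\psi(x)=\max\{-a,\min(a,x)\}$. With $Z$ standard normal, define
$$\ell_i(x)=e^{h_i\psi(x)}/c_i,\qquad c_i=\mathbb Ee^{h_i\psi(Z)}.$$
Since $\psi$ is odd and $|\psi(x)|\le|x|$,
$$1\le c_i=\mathbb E\cosh\{h_i\psi(Z)\}\le e^{h_i^2/2}.$$
By (8), $|\log\ell_i|\le\delta a+\delta^2/2\le1/(4m)$.

Under $M_1$, let the $\epsilon_i$ be mutually independent and independent of $w$, with density $\ell_i$ relative to $N(0,1)$. Let there be no marks. Then $\eta_2=0$.

To bound $\eta_1$, put $b(u)=\mathbb E\{Z+u-\psi(Z+u)\}$. Then $b(0)=0$, and for $0\le u\le1$,
$$b'(u)=\Pr(|Z+u|>a)\le2e^{-(a-1)^2/2}.$$
The Kullback–Leibler divergence of $N(h_i,1)$ from the law of $\epsilon_i$ is
$$h_ib(h_i)-h_i^2/2+\log c_i\le2h_i^2e^{-(a-1)^2/2}.$$
By A.2, $\sum_ih_i^2\le Ac_0^2(r/r_n)^{2\nu+d}$. The choice of $a$ makes the total divergence at most $2Ac_0^2$. Pinsker's inequality gives $\eta_1\le\sqrt A\,c_0<1/20$.

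*The compensating regime.* For $|S|\le m$, define
$$L_S=\prod_{i\in S}\ell_i(\epsilon_i),\qquad u(S)=2-\frac{|S|}{2m}-L_S.$$
We have $|\log L_S|\le1/4$. If $i\notin S$ and $|S|<m$, the mean value theorem gives
$$|L_{S\cup\{i\}}-L_S|\le\frac{e^{1/4}}{4m}<\frac1{2m}.$$
Thus $u$ is decreasing under inclusion. Moreover, $u(\emptyset)=1$ and $u(S)\ge3/2-e^{1/4}>0$.

Under $M_2$, draw $(w,y)\sim P_0$ and an independent uniform variable $U$ on $[0,1]$. Mark every nonempty $S$ with $|S|\le m$ and $u(S)<U$. The conditional probability of a given collection $\mathcal T$ of such sets is
$$\Big\{\min_{S\notin\mathcal T,\,|S|\le m}u(S)-\max_{S\in\mathcal T}u(S)\Big\}_+,$$
where an empty maximum is zero. This is continuous in $y$. By monotonicity, a subset $S$ of size at most $m$ is clean exactly when $U\le u(S)$.

*The mixture.* Take $M=\frac12M_1+\frac12M_2$. For every $|S|\le m$, the left side of (4) equals
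$$p_0(y_S\mid w)\Big\{\tfrac12L_S+\tfrac12u(S)\Big\}=\Big(1-\frac{|S|}{4m}\Big)p_0(y_S\mid w).$$
All these subsets are therefore masked simultaneously. Lemma S.2 gives length at least $\delta=c_0\{m^2\log(e+R)\}^{-1/2}$. The maximum of the two lower bounds is at least half their sum, which completes the proof. ∎

## S2 Proof of validity and of the upper bounds

### S2.1 Proof of Proposition 3.1

Fix a model and a subset $S$. If the prior of $\theta$ has no positive continuous density, then $G_{S,t}\equiv0$. Otherwise, let $\Omega_S$ be the event that the posterior has such a density. The posterior averages to the prior, so $\mathbb E\{1_{\Omega_S}\pi_S(\vartheta)\}\le\pi(\vartheta)$ for almost every $\vartheta$. Conditioning on $y_S$ and using Tonelli's theorem,
$$\mathbb EG_{S,t}(\theta)=\int\frac{\pi(\vartheta)}{\pi(\vartheta+t)}\,\mathbb E\{1_{\Omega_S}\pi_S(\vartheta+t)\}\,d\vartheta\le1.$$
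The same holds with $-t$ in place of $t$. This gives $\mathbb E\mathcal E_\pm(\theta)\le1$ in schemes (P) and (O).

In scheme (T), the weight (2) cancels the selection probability:
$$\mathbb E\{\mathcal E_\pm(\theta)\mid w,y\}=J^{-m}\sum_SG_{S,\pm t}(\theta).$$
The sum runs over the $J^m$ subsets with one location in each stratum. Again $\mathbb E\mathcal E_\pm(\theta)\le1$. Markov's inequality and a union bound finish the proof. ∎

### S2.2 Local likelihoods under the reference model

From now on $0<\nu<1$, and all probabilities refer to $P_0$. For $i\in B(r)$, the Matérn variogram satisfies
$$\mathbb E\{w(s_i)-\theta\}^2\le\gamma:=Cr^{2\nu}.$$
Put $b_i=K(s_i,s^*)/\sigma^2$. Then $b_0\le b_i\le1$ for a constant $b_0>0$, and $1-b_i\le\gamma/(2\sigma^2)$. The residuals $w(s_i)-b_i\theta$ are independent of $\theta$. Their covariance matrix $\Gamma$ has entries bounded by $\gamma$ in absolute value on $B(r)$.

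For $S\subseteq B(r)$, we have $y_S\mid\theta\sim N(\theta b_S,I+\Gamma_S)$. Define
$$a_S=(I+\Gamma_S)^{-1}b_S,\qquad F_S=a_S^Tb_S,\qquad\xi_S=a_S^T(y_S-\theta b_S)\sim N(0,F_S).$$
Then
$$\log G_{S,\pm t}(\vartheta)=\pm t\xi_S-t^2F_S/2\mp tF_S(\vartheta-\theta).\tag{9}$$

**Lemma S.3.** *Let $S,S'\subseteq B(r)$ be nonempty, with $\gamma|S|$ and $\gamma|S'|$ bounded by a constant. Then*
$$|S|/C\le F_S\le|S|,\qquad\|a_S\|_1\le|S|,\qquad\|a_S-\mathbf1\|_\infty\le C\gamma|S|,$$
$$\operatorname{cov}(\xi_S,\xi_{S'})\le\gamma|S||S'|+C|S\cap S'|.$$

*Proof.* The eigenvalues of $I+\Gamma_S$ lie in $[1,1+\gamma|S|]$. This gives the bounds on $F_S$. It also gives $\|a_S\|_2\le|S|^{1/2}$, and hence $\|a_S\|_1\le|S|$.

Since $a_S-b_S=-\Gamma_Sa_S$, we have $\|a_S-b_S\|_\infty\le\gamma|S|$. Together with the bound on $1-b_i$, this gives the third claim.

The residual field contributes at most $\gamma\|a_S\|_1\|a_{S'}\|_1$ to the covariance. The errors contribute at most $\|a_S\|_\infty\|a_{S'}\|_\infty|S\cap S'|$. ∎

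**Lemma S.4.** *Suppose that $F_S\ge F$ for every selected subset, and that $\Pr\{\mathcal E_+(\theta)\ge e^{-D}\}\ge3/4$ for some $D\ge0$. Then the rule (3) has length at most $2\{D+\log(2/\alpha)\}/(tF)$.*

*Proof.* By (9), $\mathcal E_+(\vartheta)\ge\mathcal E_+(\theta)e^{tF(\theta-\vartheta)}$ for $\vartheta\le\theta$. Similarly, $\mathcal E_-(\vartheta)\ge\mathcal E_-(\theta)e^{tF(\vartheta-\theta)}$ for $\vartheta\ge\theta$.

The symmetry $(w,y)\mapsto(-w,-y)$ shows that $\mathcal E_+(\theta)$ and $\mathcal E_-(\theta)$ have the same law. With probability at least $1/2$, both are at least $e^{-D}$. On that event, every point of $\mathcal I$ is within $\{D+\log(2/\alpha)\}/(tF)$ of $\theta$. ∎

### S2.3 Upper bounds in Theorems 3.1 and 3.2

In schemes (P) and (O), equation (9) shows that $\mathcal E_+(\theta)$ has mean one given the subsets. Also,
$$\operatorname{var}\mathcal E_+(\theta)=\frac1{k^2}\sum_{j,j'}\mathbb E\big[\exp\{t^2\operatorname{cov}(\xi_{S_j},\xi_{S_{j'}})\}-1\big],\tag{10}$$
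where the covariance is conditional on the subsets. If (10) is at most $1/16$, Chebyshev's inequality lets us apply Lemma S.4 with $D=\log2$. Below, $c_1>0$ is a sufficiently small constant. We use the inequality $x^c-1\le c(x-1)$, valid for $x\ge1$ and $0\le c\le1$.

*Scheme (P).* Put $q=mr_*^d$ and $t^2=c_1(\log k)/q$. We have $q/A\le|S_j|\le Aq$ and $\gamma q\log k\le C$.

The diagonal terms of (10) contribute at most $(k^{c_1A}-1)/k\le c_1A$. The subsets are disjoint, so each off-diagonal exponent is at most $t^2\gamma A^2q^2\le Cc_1$. Thus (10) is at most $1/16$ for small $c_1$. The length is at most
$$C/(tq)\le C(q\log k)^{-1/2}=Cr_*^\nu.$$

*Scheme (O).* Put $t^2=c_1(\log k)/m$. The assumptions give $t^2\le c_1$, $t^2m^2/N\le c_1$ and $\gamma\le C/N$.

The diagonal terms of (10) contribute at most $c_1$. For $j\ne j'$, the overlap $|S_j\cap S_{j'}|$ is binomial with parameters $m$ and $1/J$, where $J\ge N/(2m)$. By Lemma S.3,
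$$\mathbb E\exp\{t^2\operatorname{cov}(\xi_{S_j},\xi_{S_{j'}})\}\le\exp\Big\{\frac{Ct^2m^2}N+\frac mJ(e^{Ct^2}-1)\Big\}\le e^{C'c_1}.$$
Again (10) is at most $1/16$ for small $c_1$. The length is at most $C/(tm)\le C(m\log k)^{-1/2}$. ∎

### S2.4 Upper bound in Theorem 3.3

Replacing $m$ by $\min(m,\lfloor\sqrt N\rfloor)$, we may assume that $R=N/m^2\ge1$. Put
$$t^2=c_1\log(1+R).$$
Here $\gamma\le C/N$, so Lemma S.3 applies and gives $F_S\ge m/C$.

Write $S=S^+$, $\Delta_i=w(s_i)-\theta$, and $z_i=y_i-\theta=\epsilon_i+\Delta_i$. The weight (2) is unchanged when a constant is subtracted from all responses. Combining (2) and (9),
$$\log\mathcal E_+(\theta)=\sum_{l=1}^m\log\Big(\frac1J\sum_{i\in B_l}e^{tz_i-t^2/2}\Big)+t(a_S-\mathbf1)^Tz_S+t\theta\,a_S^T(\mathbf1-b_S)+\frac{t^2}2(m-F_S).$$
The last term is nonnegative.

For $i\in B_l$, let $\omega_i=e^{t\epsilon_i}/\sum_{i'\in B_l}e^{t\epsilon_{i'}}$. Apply Jensen's inequality with these weights in each stratum. This gives
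$$\log\mathcal E_+(\theta)\ge\log X-|Y_1|-|Y_2|-|Y_3|,\tag{11}$$
where
$$X=\prod_{l=1}^m\Big(\frac1J\sum_{i\in B_l}e^{t\epsilon_i-t^2/2}\Big),\qquad Y_1=t\sum_{l=1}^m\sum_{i\in B_l}\omega_i\Delta_i,$$
$$Y_2=t(a_S-\mathbf1)^Tz_S,\qquad Y_3=t\theta\,a_S^T(\mathbf1-b_S).$$

*The product.* Its factors are independent with mean one. Since $J\ge N/(2m)$ and $e^{t^2}-1\le c_1R$,
$$\operatorname{var}X=\Big(1+\frac{e^{t^2}-1}J\Big)^m-1\le e^{2c_1}-1\le\frac1{32}$$
for small $c_1$. Hence $\Pr(X\ge1/2)\ge7/8$.

*The terms $Y_1$ and $Y_3$.* The weights $\omega_i$ are independent of $w$, and $t^2\le R$. Therefore
$$\mathbb E|Y_1|\le tm\sqrt\gamma\le Ct/\sqrt R\le C,\qquad\mathbb E|Y_3|\le Ctm\gamma\le C.$$

*The term $Y_2$.* Let $\bar z_l$ be the average of $z_i$ over $B_l$. By the arithmetic–geometric mean inequality, $i\in B_l$ is selected with probability at most $J^{-1}e^{t(z_i-\bar z_l)}$. Each $z_i$ is centered Gaussian with variance at most $1+\gamma\le C$. The Cauchy–Schwarz inequality gives
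$$\mathbb E\sum_{i\in S}|z_i|\le Cme^{C_2t^2},$$
where $C_2$ does not depend on $c_1$. By Lemma S.3,
$$\mathbb E|Y_2|\le Ctm^2\gamma e^{C_2t^2}\le Ce^{(C_2+1)t^2}/R\le C,$$
provided that $c_1\le1/(C_2+1)$.

By Markov's inequality, $|Y_1|+|Y_2|+|Y_3|$ is bounded by a constant with probability at least $7/8$. In view of (11), Lemma S.4 applies with a constant $D$. The length is at most
$$\frac C{mt}\le\frac{C}{m\sqrt{\log(e+N/m^2)}}.$$
If the original $m$ exceeds $\sqrt N$, this bound, evaluated at $\lfloor\sqrt N\rfloor$, is $O(N^{-1/2})$. ∎

## References

Blanchard, G. and Fleuret, F. (2007). Occam's hammer. *Conference on Learning Theory*.

Cella, L. (2026). Valid and efficient possibilistic fusion. arXiv:2605.29222.

Cocci, M. D. and Plagborg-Møller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

Guhaniyogi, R., Li, C., Savitsky, T. and Srivastava, S. (2017). A divide-and-conquer Bayesian approach to large-scale kriging. arXiv:1712.09767.

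Hadji, A., Hesselink, T. and Szabó, B. (2022). Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150.

Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III* 72(9).

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

Reinhardt, M., Noack, B., Arambel, P. O. and Hanebeck, U. D. (2015). Minimum covariance bounds for the fusion under unknown correlations. *IEEE Signal Processing Letters* 22.

Rullière, D., Durrande, N., Bachoc, F. and Chevalier, C. (2018). Nested Kriging predictions for datasets with a large number of observations. *Statistics and Computing* 28.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research* 18(108).

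Szabó, B., Hadji, A. and van der Vaart, A. (2023). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.

Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *Journal of Machine Learning Research* 20(87).

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49, 1736–1754.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117.

Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.
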